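# The Exact Preview Needed to Stabilize Uniformly Controllable Linear Systems, and Null-Space Position Control of a Quadrotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadrotor that tracks an attitude command exactly can correct its position only through the collective thrust. Its position error is then a linear system whose input direction is revealed during the flight. This paper determines how far ahead the coefficients of a linear system must be known. Consider a constant state matrix and all bounded input matrices that give uniform controllability on windows of length $T$. The least preview that guarantees stabilization, for all values of the uniformity constants, is exactly $(1-1/r)T$. Here $r\ge1$ counts the eigenvalues in the open right half-plane, with all those on the imaginary axis together counting as one more. If the state matrix also varies, $r$ is the state dimension. For compact, shift-invariant families with bounded continuous coefficients, a necessary and sufficient Hautus-type test is obtained for every preview. For a quadrotor that starts on the attitude motion of a strictly feasible, uniformly controllable reference of bounded angular rate, the threshold is $T/2$. With this preview, every position error is removed in finite time within the rotor limits. With less, no prescribed exponential rate can be guaranteed, even with unlimited thrust.

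## I. Introduction

Geometric quadrotor controllers usually subordinate the attitude to the position [1]. Ramp and Papadopoulos reversed this priority for aggressive maneuvers [2], [3]. They reserve the control moment for the attitude, and use the null space of the moment allocation for the rotor limits and the position. In [2] this secondary position loop is examined in simulation and is recommended for short maneuvers only.

The secondary loop is a linear time-varying system, and its coefficients are set by whoever commands the attitude. Its analysis meets a basic difficulty of linear systems theory. An observer for a uniformly observable system needs only past coefficients, whereas the standard stabilizers for a uniformly controllable system need future ones.

Kalman's regulator uses the entire future [4]. The general stabilizability theorems also take the whole coefficient path as given [5], [6]. Receding-horizon and Gramian designs need one full controllability window of preview [7], [8]. These results do not say how much preview is necessary.

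Designs without a forecast, based on state inversion or a forward Riccati equation, were proposed in [9], [10]. In [11] a forward Riccati law is shown to stabilize under an additional stability condition on a quasi-dual system. Canonical-form designs also avoid a forecast, but require a pointwise rank condition on derivatives of the coefficients [12].

Chitour and Sigalotti treated a fixed input vector multiplied by an unknown, persistently exciting scalar [13]. A constant gain then suffices if no eigenvalue has positive real part, but the input direction does not move. For discrete-time systems with finitely many modes, synthesis with a given look-ahead is characterized by a hierarchy of matrix inequalities [14]. This does not give the least look-ahead in closed form.

The contributions of this paper are the following.

(1) The least preview that stabilizes every bounded, uniformly controllable class with window $T$ is found for each constant state matrix and each decay rate, and also for time-varying state matrices. The controller is explicit, and the lower bound covers nonlinear controllers with memory. In particular, in dimension two or more, uniform controllability alone cannot guarantee convergence for any design without a forecast.

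(2) For compact, shift-invariant families with bounded continuous coefficients, a martingale costate is shown to be the only obstruction to stabilization with a given preview. This extends the Hautus test [15].

(3) For the null-space loop of [2], with exact attitude tracking along strictly feasible, uniformly controllable references of bounded angular rate, half a window is shown to be the exact preview needed to guarantee finite-time tracking of the full pose.

To our knowledge these results are new. Borrowed techniques are credited where they are used.

## II. Quadrotor Kinetics and Information Model

### A. Position Error in the Attitude Mode

The model of [2] is

$$m\ddot x=-mgE_3+fRe_3,\qquad J\dot\omega=u-\omega\times J\omega,\qquad \dot R=RS(\omega),$$

$$\begin{bmatrix}f\\u\end{bmatrix}=\begin{bmatrix}1&1&1&1\\0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix}\begin{bmatrix}f_1\\f_2\\f_3\\f_4\end{bmatrix},\qquad f_{min}\le f_i\le f_{max}.\tag{1}$$

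Here $x$ is the position, $R\in SO(3)$ the attitude, $S$ the cross product map, and $d,b_T>0$.

A *reference with margin* $\gamma>0$ is a solution $(x_d,R_d,\omega_d)$ whose rotor thrusts $f_{d,i}$ stay in $[f_{min}+\gamma,f_{max}-\gamma]$. We assume that $R(0)=R_d(0)$ and $\omega(0)=\omega_d(0)$.

The moment rows of (1) have null space spanned by $(1,1,1,1)$. Hence the attitude is tracked exactly if and only if $f_i=f_{d,i}+mw/4$ for a scalar signal $w$. The errors $e_x=x-x_d$ and $e_v=\dot e_x$ then satisfy

$$\dot e_x=e_v,\qquad \dot e_v=b(t)w,\qquad b=R_de_3.\tag{2}$$

The rotor limits hold whenever $|w|\le4\gamma/m$.

### B. Uniform Controllability and Preview

Equation (2) is a special case of

$$\dot z=A(t)z+B(t)w,\qquad z\in\mathbb R^n,\quad t\ge0,\tag{3}$$

with any fixed number of inputs. Let $\Phi$ be the transition matrix, and let

$$W(t,t')=\int_t^{t'}\Phi(t,s)B(s)B(s)^T\Phi(t,s)^T\,ds .$$

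For $T,\alpha,K>0$, the class $\mathcal C(T,\alpha,K)$ consists of the measurable pairs $(A,B)$ with

$$\|A(t)\|\le K,\qquad\|B(t)\|\le K,\qquad W(t,t+T)\ge\alpha I\qquad(t\ge0).\tag{4}$$

This is Kalman's uniform complete controllability for bounded coefficients. For a constant matrix $A$, the subclass with $A(t)\equiv A$ is denoted by $\mathcal C_A(T,\alpha,K)$.

A *controller with preview* $h\ge0$ for a family of systems assigns a locally integrable input to each initial state and each member. For a given initial state, members that agree on $[0,t+h]$ must receive the same input on $[0,t]$. This covers every well-posed deterministic feedback that sees the coefficients $h$ ahead. The controller may depend on the family.

The controller *stabilizes* the family if there are $C,\lambda>0$ such that

$$\|z(t)\|+\|w(t)\|\le Ce^{-\lambda t}\|z(0)\|$$

for all members and all initial states.

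## III. Stabilizing Controls with Preview

### A. The Preview Threshold

Let $n_+$ be the number of eigenvalues of $A$ with positive real part, counted with algebraic multiplicity. Define

$$r(A)=\begin{cases}n_++1,&\text{if $A$ has an eigenvalue on the imaginary axis},\\ \max\{n_+,1\},&\text{otherwise}.\end{cases}$$

**Proposition 1.** Fix $A\in\mathbb R^{n\times n}$ and $T>0$, and let

$$h_*=\Big(1-\frac1{r(A)}\Big)T.\tag{5}$$

(i) If $h\ge h_*$, then for all $\alpha,K>0$ some controller with preview $h$ stabilizes $\mathcal C_A(T,\alpha,K)$.

(ii) If $0\le h<h_*$, there are $\alpha,K>0$, a single-input subfamily of $\mathcal C_A(T,\alpha,K)$, and an initial state such that every controller with preview $h$ fails to achieve $z(t)\to0$ for some member. In this subfamily $B$ is smooth and each of its derivatives is uniformly bounded.

The idea behind (i) is that the mean rank of the Gramian is a concave function of the window length. In dimension $r$, windows of length $h\le T$ therefore have mean rank at least $rh/T$. Once this exceeds $r-1$, some of them have full rank, and the controller can wait for one. Appendix A proves a quantitative form of this statement. The proof below then shows that all modes on the imaginary axis can be handled through a single extra coordinate.

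**Proof of Proposition 1(i).**

(a) *Coordinates.* Put $r=r(A)$. After a change of basis, which only changes $\alpha$ and $K$, write $A=\operatorname{diag}(A_-,A_0,A_+)$ and $z=(z_-,z_0,z_+)$ according to the sign of the real parts. Let $L,c$ be given by Proposition B in Appendix A.

It suffices to make $z_0$, $z_+$ and $w$ decay exponentially, since $A_-$ is Hurwitz. If $A$ itself is Hurwitz, take $w=0$. Otherwise, if $A_0$ is absent, Proposition B brings $z_+$ to zero at time $L$, and we then set $w=0$. Assume from now on that $A_0$ is present, so that $r=n_++1$.

(b) *Lyapunov candidate.* We use the parametric Lyapunov equation of low-gain design [16]. With $F=e^{A_0L}$ and $0<\rho<1$, let

$$Q=\sum_{j\ge0}\rho^jF^{-j}(F^{-j})^T,\qquad P=Q^{-1},\qquad V(z_0)=z_0^TPz_0 .$$

The series converges because $F^{-j}$ grows at most polynomially.

No nonzero $v$ satisfies $(F^{-j})^Tv\to0$. Hence $v^TQv$ increases to infinity as $\rho\uparrow1$, uniformly on the unit sphere by Dini's theorem. Thus $\eta=\|P\|\to0$.

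Since $Q=I+\rho F^{-1}Q(F^{-1})^T$, for $\eta\le1/2$ we have

$$F^TPF=\rho(Q-I)^{-1}\le\rho(P+2P^2).\tag{6}$$

(c) *Controller.* At time $kL$, set $p=Pz_0(kL)$ and $\hat p=p/\|p\|$. If $p=0$, let $\hat p$ be any unit vector. On $[kL,(k+1)L]$, apply Proposition B with

$$Hz=(z_+,\ \hat p^Tz_0),\qquad y=(-z_+(kL),\ -2\|p\|).$$

Then $z_+(kL)=0$ for all $k\ge1$. For these $k$,

$$z_0((k+1)L)=F\big(z_0(kL)+v\big),\qquad p^Tv=-2\|p\|^2,\qquad\|v\|\le c_1\|p\|,$$

where $c_1=2cKLe^{KL}$ does not depend on $\rho$.

(d) *Exponential stability.* Write $V_k=V(z_0(kL))$. By (6), for $k\ge1$,

$$V_{k+1}\le\rho\Big[V_k+\big(-4+\eta c_1^2+2(1+\eta c_1)^2\big)\|p\|^2\Big].$$

Fix $\rho$ so close to one that the coefficient of $\|p\|^2$ is negative. Then $V_{k+1}\le\rho V_k$. Within each block, $w$, $z_0$ and $z_+$ are bounded by a fixed multiple of $\|(z_0,z_+)(kL)\|$. This gives uniform exponential decay. ∎

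**Proof of Proposition 1(ii).** See Appendix B.

Prescribed rates and time-varying state matrices are covered next.

**Proposition 2.**

(i) For constant $A$ and $\lambda\ge0$, every class $\mathcal C_A(T,\alpha,K)$ can be stabilized with preview $h$ at a rate greater than $\lambda$ if and only if $h\ge(1-1/r(A+\lambda I))T$.

(ii) If $h\ge(1-1/n)T$, then for all $\alpha,K>0$ one controller with preview $h$ brings every member of $\mathcal C(T,\alpha,K)$ to the origin in a fixed time, with $\|w\|\le c\|z(0)\|$.

(iii) If $0\le h<(1-1/n)T$ and $a>0$, there are a class $\mathcal C_{aI}(T,\alpha,K)$ and an initial state such that every controller with preview $h$ gives $\limsup_{t\to\infty} e^{-at/2}\|z(t)\|>0$ for some member.

**Proof of Proposition 2.** Multiplying $z$ and $w$ by $e^{\lambda t}$ replaces $A$ by $A+\lambda I$. It preserves (4) up to the values of $\alpha$ and $K$. Thus (i) follows from Proposition 1. Part (ii) is Proposition B with $H=I$ and $y=-z(0)$. For (iii), apply Proposition 1(ii) to $(a/2)I$ and multiply by $e^{at/2}$. ∎

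### B. A Test for a Given Family

Formula (5) concerns the worst case over $\alpha$ and $K$. A particular family may need less preview, and the next result decides when it does.

Let $\mathcal W$ be a family of continuous pairs $(A,B)$ bounded by $K$. Assume that it is compact under locally uniform convergence and invariant under the forward time shifts $\theta_s$. Let $\mathcal F_t$ be the $\sigma$-field on $\mathcal W$ generated by the coefficients on $[0,t+h]$. In this subsection, inputs are jointly Borel in the time and the member, and are adapted to $\mathcal F_t$.

A *hidden costate* consists of a Borel probability on $\mathcal W$ and an adapted process $p(t)\in\mathbb R^n$ such that $\Phi(t,0)^Tp(t)$ is a martingale and

$$\mathbb E\,p(0)\ne0,\qquad\sup_{t\ge0}\mathbb E\|p(t)\|<\infty,\qquad B(t)^Tp(t)=0\ \text{ a.s. for each }t.\tag{7}$$

**Proposition 3.** The family $\mathcal W$ can be stabilized with preview $h$ if and only if it has no hidden costate. When it can, a sampled linear feedback $w(t)=U(t)z(k\tau)$, $k\tau\le t<(k+1)\tau$, with a bounded adapted gain $U$, suffices.

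**Proof.** See Appendix C.

For a single constant pair, a hidden costate is a nonzero bounded solution of $\dot p=-A^Tp$ with $B^Tp=0$. Proposition 3 is then the Hautus test. In general the control problem remains deterministic, and the probability is part of the certificate.

## IV. Exploiting Overactuation with Preview

The state matrix of (2) is nilpotent, so $r(A)=1$. By Proposition 1, under (4), small errors can be removed at some exponential rate with no preview and within the rotor limits. For finite-time convergence, Proposition 2 would ask for $5T/6$. The structure of (2) lowers this to $T/2$.

Let $\mathcal Q(T,\alpha,K,\gamma)$ be the set of references with margin $\gamma$ and $\|\omega_d\|\le K$ for which (2) satisfies $W(t,t+T)\ge\alpha I$ for all $t\ge0$. Preview now refers to the reference.

**Proposition 4.**

(i) If $h\ge T/2$, every class $\mathcal Q(T,\alpha,K,\gamma)$ has a controller with preview $h$ that tracks the attitude exactly, respects the rotor limits, and achieves $e_x=e_v=0$ from every initial error for all

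$$t\ge C\big(1+\|e_x(0)\|+\|e_v(0)\|^2\big).$$

The constant $C$ does not depend on the reference or on the initial error.

(ii) Let $0\le h<T/2$, $4f_{min}<mg<4f_{max}$ and $\lambda>0$. There are a class $\mathcal Q(T,\alpha,K,\gamma)$ and $\Delta>0$ with the following property. Take any initial error and any controller with preview $h$ that tracks the attitude exactly, even with unlimited thrust. Then some reference in the class gives

$$\|e_v(k\Delta)\|\ge e^{-\lambda k\Delta}\|v_0\|\qquad(k=0,1,\dots),$$

where $v_0$ is the horizontal part of $e_v(0)$.

**Proof of Proposition 4.** Steps (a)–(c) prove (i), and steps (d)–(e) prove (ii).

(a) *Reduction to a limit command.* The integrand of $W$ is bounded, so $T$ can be shortened slightly at the cost of halving $\alpha$. We may therefore assume $T/2<h\le T$.

We claim that there are $L,\varepsilon>0$ such that, for every reference, every interval of length $L$ contains a window $[t,t+h]$ with $W(t,t+h)\ge\varepsilon I$.

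Suppose not. The directions $b$ are $K$-Lipschitz. After time shifts, the Arzelà–Ascoli theorem gives a continuous $b:\mathbb R\to S^2$ whose Gramian is nonsingular on every window of length $T$ and singular on every window of length $h$.

For (2), $\Phi(t,s)B(s)=((t-s)b(s),\,b(s))$. The Gramian is thus singular on an interval exactly when some nonzero affine function $p:\mathbb R\to\mathbb R^3$ satisfies $p^Tb=0$ there. Call such an interval *blind*, with *witness* $p$. The supremum $\ell$ of the lengths of blind intervals lies in $[h,T]$.

(b) *Extension of a blind interval.* Fix $0<\eta<h-T/2$. Choose a blind interval $[a,a']$ of length greater than $\ell-\eta$ that is maximal for its witness $p$. Let $q_-$ and $q_+$ be witnesses for $[a-\eta,a-\eta+h]$ and $[a'+\eta-h,a'+\eta]$. The intervals

$$I_-=[a,\,a-\eta+h],\qquad I_+=[a'+\eta-h,\,a']$$

lie in $[a,a']$. They overlap in an interval of positive length, because $2(h-\eta)>T$.

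If $p\times q_+\equiv0$, then $p$ is a multiple of $q_+$ wherever $q_+\ne0$. Hence $p^Tb=0$ up to $a'+\eta$, contrary to maximality.

Otherwise, $b$ is a nonzero multiple of $p\times q_+$ at all but finitely many points of $I_+$. The polynomial $q_-^T(p\times q_+)$ then vanishes on $I_-\cap I_+$, and so vanishes identically. It follows that $q_-^Tb=0$ on $I_+$. Thus $[a-\eta,a']$ is blind and longer than $\ell$. This contradiction proves the claim.

(c) *Bounded controller.* Divide time into blocks of length $L$. In each block, wait for the first window with $W\ge\varepsilon I$, which can be recognized when it begins. The minimum-energy input on that window realizes

$$z((k+1)L)=e^{AL}\big(z(kL)+y\big),\qquad|w|\le c\|y\|,$$

for any chosen $y\in\mathbb R^6$. Here $z=(e_x,e_v)$, and $c$ is uniform over the class. Take

$$y=-\big(\operatorname{sat}e_x(kL),\ \operatorname{sat}e_v(kL)\big),$$

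where sat is the projection onto the ball of radius $\kappa=2\gamma/(mc)$. Then $|w|<4\gamma/m$.

At block boundaries, the velocity error is zero after $\lceil\|e_v(0)\|/\kappa\rceil$ blocks. Until then, $\|e_x\|$ grows by at most $L\|e_v(0)\|$ per block. Afterwards it decreases by $\kappa$ per block until it vanishes. This proves (i).

(d) *Rocking references.* Choose $\Delta,\delta>0$ with $h+\delta<\Delta$ and $2\Delta+\delta\le T$. Choose $\beta\in(0,\pi/2)$ with $\cos\beta\ge e^{-\lambda\Delta}$.

Let $a_k$ be horizontal unit vectors, where $a_{k+1}$ is $a_k$ turned about the vertical by $\sigma_k\beta$, with $\sigma_k=\pm1$. Put $n_k=E_3\times a_k$. For a nonzero smooth $\chi$ with compact support in $(0,\delta)$, define on $[k\Delta,(k+1)\Delta]$

$$x_d=\chi(t-k\Delta)\,a_k,\qquad R_d=\exp\Big(\arctan\big(\ddot\chi(t-k\Delta)/g\big)\,S(n_k)\Big).$$

The thrust axis is parallel to $\ddot x_d+gE_3$, so this is a solution of the model. If $\chi$ is scaled down, its rotor thrusts are uniformly close to $mg/4$. This gives a common margin $\gamma>0$.

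Every window of length $T$ contains two consecutive excursions and the hover between them. Let $p$ be affine with $p^Tb=0$ on this portion. The hover forces $E_3^Tp\equiv0$. The excursions then force $a_k^Tp\equiv a_{k+1}^Tp\equiv0$, so $p=0$. Up to rotation about the vertical there are only two such portions, which gives a common $\alpha>0$.

(e) *Choice of the signs.* Let $v_k$ be the horizontal part of $e_v(k\Delta)$, and choose $a_0$ so that $n_0^Tv_0=\|v_0\|$. The horizontal velocity error changes only during an excursion, and then only along $a_k$. Hence $n_k^Tv_{k+1}=n_k^Tv_k$.

Since $h+\delta<\Delta$, the vector $v_{k+1}$ does not depend on $\sigma_k,\sigma_{k+1},\dots$. The two candidates for $n_{k+1}$ have mean $\cos\beta\,n_k$. One of them therefore gives

$$n_{k+1}^Tv_{k+1}\ge\cos\beta\;n_k^Tv_k .$$

Choosing the signs successively in this way proves (ii). ∎

## V. Examples

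The table lists the thresholds for several state matrices. In the first five rows the input matrix is restricted only by (4).

| State matrix | Objective | Least preview |
|---|---|---|
| Spectrum in the closed left half-plane | Stabilization | $0$ |
| One simple positive eigenvalue, the rest in the open left half-plane | Stabilization | $0$ |
| Inverted pendulum on a cart, spectrum $\{a,-a,0,0\}$ | Stabilization | $T/2$ |
| Two such axes | Stabilization | $2T/3$ |
| Three double integrators | Prescribed rate $\lambda>0$ | $5T/6$ |
| Quadrotor loop (2) | Finite-time tracking | $T/2$ |

The first three rows show that the cost does not split over subsystems. Marginal modes need no preview, and neither does a single unstable mode. Together they need half a window.

## VI. Conclusion

The preview needed to stabilize all bounded, uniformly controllable classes with window $T$ is $(1-1/r)T$. For compact, shift-invariant families with bounded continuous coefficients, stabilization with a given preview fails exactly when a hidden costate exists. Under the hypotheses of Proposition 4, half a window lets the null-space loop of a quadrotor recover the full pose from any position error within the rotor limits.

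The thresholds are worst cases over the uniformity constants, and the gains may be large when $\alpha$ is small. The quadrotor result assumes the exact model (1) and zero initial attitude and angular velocity errors.

## Appendix A

This appendix contains the two steering results used in Section III. The first adapts the averaging argument behind Han's entropy inequalities and their determinant versions [17].

**Proposition A.** Let $r\ge2$ and $(1-1/r)T<h\le T$. There are $L\ge T$ and a finite list of subintervals of $[0,L]$, each of length at most $h$, such that for all $\alpha,K>0$ some $\varepsilon>0$ has the following property.

Let $G$ be a measurable matrix function with $r$ rows and $\|G\|\le K$. Suppose that $\int GG^T\ge\alpha I$ on every subinterval of $[0,L]$ of length $T$. Then $\int GG^T\ge\varepsilon I$ on some interval of the list.

**Proof of Proposition A.**

(a) *Cells.* Choose integers $N'\le N$ with $1-1/r<N'/N\le h/T$. Then choose an integer $\Lambda\ge2N$ such that

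$$\vartheta:=r\,\frac{N'}{N}\,\frac{\Lambda-2N+2}{\Lambda}>r-1 .$$

Let $[0,L]$ consist of $\Lambda+N$ cells of length $T/N$. The list consists of all runs of $N'$ consecutive cells.

Let $X_j$ be the integral of $GG^T$ over cell $j$. For $\varepsilon>0$, put

$$\psi(i,k)=\log\det\Big(I+\varepsilon^{-1}\sum_{j=i+1}^{i+k}X_j\Big),\qquad D(j,k)=\psi(j-k,k)-\psi(j-k,k-1).$$

Thus $\psi(i,k)=\sum_{l=1}^kD(i+l,l)$.

(b) *Concavity.* With $Z=\varepsilon I+X_{j-k+1}+\dots+X_{j-1}$,

$$D(j,k)=\log\det\big(I+X_j^{1/2}Z^{-1}X_j^{1/2}\big).$$

This is nonnegative and nonincreasing in $k$. The same holds for $D_k=\sum_{j=N}^{\Lambda}D(j,k)$, $1\le k\le N$. Therefore

$$\sum_{i=0}^{\Lambda-1}\psi(i,N')\ \ge\ \sum_{k=1}^{N'}D_k\ \ge\ \frac{N'}N\sum_{k=1}^{N}D_k\ \ge\ \frac{N'}N\sum_{i=N-1}^{\Lambda-N}\psi(i,N).$$

The first and last inequalities only discard nonnegative terms.

(c) *A window of full rank.* Each $\psi(i,N)$ is at least $r\log(\alpha/\varepsilon)$. Hence some $i$ satisfies $\psi(i,N')\ge\vartheta\log(\alpha/\varepsilon)$. If the Gramian of this run had an eigenvalue below $\varepsilon$, then

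$$\vartheta\log(\alpha/\varepsilon)\le\log2+(r-1)\log(1+K^2T/\varepsilon).$$

Since $\vartheta>r-1$, this fails for all small $\varepsilon$, independently of $G$. ∎

**Proposition B.** Let $1\le r\le n$ and $h\ge(1-1/r)T$. Each class $\mathcal C(T,\alpha,K)$ has constants $L,c$ with the following property. For every $t_0\ge0$, every $r\times n$ matrix $H$ with orthonormal rows, and every $y\in\mathbb R^r$, an input with preview $h$ achieves

$$H\int_{t_0}^{t_0+L}\Phi(t_0,s)B(s)w(s)\,ds=y,\qquad\|w(s)\|\le c\|y\|.$$

**Proof of Proposition B.** Put $G(s)=H\Phi(t_0,s)B(s)$.

If $r=1$, take $L=T$. Apply $w=G^Ty/\alpha$ until $\int_{t_0}^tGG^T$ reaches $\alpha$, and then set $w=0$. No preview is used.

If $r\ge2$, boundedness gives $T'<T$ with $W(t,t+T')\ge(\alpha/2)I$ throughout the class. Apply Proposition A with $T'$ and $\min\{h,T'\}$, which fixes $L$. On $[t_0,t_0+L]$ we have $\|G\|\le Ke^{KL}$, and the Gramian of $G$ on each window of length $T'$ is at least $(\alpha/2)e^{-2KL}I$. These bounds fix $\varepsilon$.

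At the start of each listed interval, use the preview to compute its Gramian $X$. On the first interval with $X\ge\varepsilon I$, apply $w=G^TX^{-1}y$. Set $w=0$ elsewhere. ∎

## Appendix B

**Proof of Proposition 1(ii).** Here $r=r(A)\ge2$, so $n_+\ge1$. The input will act in short pulses. Any $r$ consecutive pulses control the whole state, but during a pulse the controller sees only the next $r-2$.

(a) *Notation.* Since $h<(1-1/r)T$, there are $0<\delta<\Delta$ with

$$r\Delta+\delta\le T,\qquad h+\delta<(r-1)\Delta.\tag{8}$$

In this appendix, let $F=e^{-A^T\Delta}$. Let $Y$ be the spectral subspace of $A^T$ for the eigenvalues with positive real part. It has dimension $n_+$, and $F|_Y$ has spectral radius less than one.

If $A$ has no eigenvalue on the imaginary axis, set $\bar p=0$. Otherwise, let $\bar p$ be a nonzero real or imaginary part of an eigenvector of $A^T$ for such an eigenvalue. In that case the vectors $F^k\bar p$, $k\in\mathbb Z$, are bounded and stay at a positive distance from $Y$.

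(b) *Costates.* Put $p_k=F^k\bar p$ for $k\le-2r$. For $k\ge-2r$, define

$$\mathcal E_k=\operatorname{span}\{F^jp_{k-j}:0\le j\le r-2\},\qquad p_{k+1}=Fp_k+\sigma_k\xi_k.\tag{9}$$

The signs are $\sigma_k=1$ for $k<0$, and are free in $\{-1,1\}$ for $k\ge0$. The unit vector $\xi_k\in Y$ is orthogonal to $Y\cap F\mathcal E_k$. It is selected by a fixed rule from the subspace $\mathcal E_k$ alone.

Such a vector exists. If $\bar p=0$, then $F\mathcal E_k\subset Y$ has dimension at most $r-1=n_+-1$. If $\bar p\ne0$, all generators of $F\mathcal E_k$ lie in $F^{k+1}\bar p+Y$, so

$$F\mathcal E_k=\mathbb R\,Fp_k\oplus(Y\cap F\mathcal E_k).$$

The second summand then has dimension at most $r-2=n_+-1$.

The differences $p_k-F^k\bar p$ obey a stable recursion in $Y$ with unit inputs. Hence the $p_k$ are bounded, uniformly in the signs.

(c) *Uniform independence.* There is $c_0>0$ such that

$$\operatorname{dist}(p_{k+1},F\mathcal E_k)=\operatorname{dist}(\xi_k,F\mathcal E_k)\ge c_0\qquad(k\ge-2r).$$

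For $\bar p=0$ the distance is one. Otherwise, take $s\in\mathbb R$ and $y\in Y\cap F\mathcal E_k$. The norm of $\xi_k-sFp_k-y$ is at least $1-|s|\,\|Fp_k\|$, and also at least $|s|\operatorname{dist}(F^{k+1}\bar p,Y)$. The larger of these two bounds is uniformly positive.

Consequently, for $k\ge0$, the $r$ vectors

$$p_k,\ Fp_{k-1},\ \dots,\ F^{r-1}p_{k-r+1}\tag{10}$$

are bounded, and each stays a uniform distance from the span of those following it.

(d) *Input vector.* Let $\Pi_k$ be the orthogonal projection onto $\mathcal E_k^\perp$. Choose a smooth $\varphi:\mathbb R\to\mathbb R^n$ with compact support in $(0,\delta)$ and $\int\varphi\varphi^T=I$. Define the single column

$$B(t)=\sum_{k\ge0}e^{A(t-k\Delta)}\,\Pi_k\,\varphi(t-k\Delta).$$

Each of its derivatives is bounded uniformly in the signs.

(e) *Uniform controllability.* Referred to time $k\Delta$, the Gramian of pulses $k,\dots,k+r-1$ has the quadratic form

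$$\sum_{j=0}^{r-1}\|\Pi_{k+j}F^jq\|^2.\tag{11}$$

Suppose that it vanishes at $q$, and put $P_i=F^{k-i}p_i$. Then

$$q\in\operatorname{span}\{P_{k+j-r+2},\dots,P_{k+j}\}\qquad(0\le j\le r-1).$$

The condition for $j=0$ expands $q$ in $P_{k-r+2},\dots,P_k$. Any $r$ consecutive $P_i$ are independent by (10). The condition for $j=1$ therefore removes the first term of this expansion, the condition for $j=2$ removes the next, and so on. Hence $q=0$.

The vectors $p_{k-r+2},\dots,p_{k+r-1}$ range over a subset of a fixed compact set on which the independence in (c) persists. On that set, (11) is positive definite and depends continuously on them. It is thus uniformly positive definite. By (8), every window of length $T$ contains $r$ complete consecutive pulses. This proves (4), with $\alpha,K$ independent of the signs.

(f) *Information available to the controller.* By (9), $\mathcal E_k$ is spanned by $F^{r-2}p_{k-r+2}$ and the vectors $F^{j-1}\xi_{k-j}$, $1\le j\le r-2$. Each $\xi_i$ is determined by $\mathcal E_i$. By induction, $\mathcal E_k$ depends only on the signs $\sigma_i$ with $i\le k-r+1$.

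By (8), up to the end of pulse $k$ the controller sees no pulse later than $k+r-2$. Also, $B=0$ between pulses. Hence $z_{k+1}:=z((k+1)\Delta)$ depends only on the signs preceding $\sigma_k$.

(g) *Choice of the signs.* For some vector $v$ we have $z_{k+1}=e^{A\Delta}(z_k+\Pi_kv)$. Since $\Pi_kp_k=0$,

$$p_{k+1}^Tz_{k+1}=p_k^Tz_k+\sigma_k\,\xi_k^Tz_{k+1}.$$

By (f), the signs can be chosen successively so that the last term is nonnegative. Take $z(0)=p_0$, which is nonzero and independent of the free signs. Then $p_k^Tz_k\ge\|p_0\|^2$ for all $k$. As the $p_k$ are bounded, $z_k$ stays away from zero. ∎

## Appendix C

Martingales are the classical multipliers for nonanticipativity constraints [18], and Hautus criteria for certain systems with a given noise model appear in [19]. Here the probability must be constructed, together with a bound valid for all time.

**Proof of Proposition 3.** Put $G(t)=\Phi(0,t)B(t)$.

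(a) *A hidden costate prevents stabilization.* Let $M(t)=\Phi(t,0)^Tp(t)$, so that $G(t)^TM(t)=0$. For a bounded adapted input,

$$\mathbb E[p(t)^Tz(t)]=\mathbb E\Big[M(t)^T\Big(z(0)+\int_0^tGw\,ds\Big)\Big]=(\mathbb E\,p(0))^Tz(0),$$

as is seen by conditioning the integrand on $\mathcal F_s$. A stabilizing controller would make the left side tend to zero. This is impossible for $z(0)=\mathbb E\,p(0)$.

(b) *Separation on a finite horizon.* Fix an integer $\tau\ge1$. Consider the adapted inputs that are continuous on $[0,\tau]\times\mathcal W$. The states they produce at time $\tau$ from zero form a subspace $\mathcal S_\tau$ of $C(\mathcal W,\mathbb R^n)$, with the supremum norm.

Suppose that for some $\tau$ every column of $\Phi(\tau,0)$ is at distance less than $1/(2n)$ from $\mathcal S_\tau$. Superposition then gives a bounded adapted gain for which $\|z(\tau)\|\le\|z(0)\|/2$ for all members. By shift invariance it can be restarted at each multiple of $\tau$. This is the asserted sampled feedback.

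It remains to construct a hidden costate when no such $\tau$ exists. For each $\tau$, the Hahn–Banach and Riesz theorems then give a probability on $\mathcal W$ and a random unit vector $y$ such that

$$\mathbb E[y^T\phi]=0\quad(\phi\in\mathcal S_\tau),\qquad\|\mathbb E[\Phi(\tau,0)^Ty]\|\ge\frac1{2n}.$$

Let $p(t)=\mathbb E[\Phi(\tau,t)^Ty\mid\mathcal F_t]$. Then $\Phi(t,0)^Tp(t)$ is a martingale on $[0,\tau]$.

Test with an input that is a continuous $\mathcal F_t$-measurable vector times a unit-mass bump just to the right of $t$. Shrinking the bump gives $B(t)^Tp(t)=0$ a.s. for each $t<\tau$.

(c) *Choice of a time origin.* The function $N(t)=\mathbb E\|p(t)\|$ satisfies $N(0)\ge1/(2n)$ and $N(t)\le e^{K(\tau-t)}$. Let $s$ maximize $N(s)e^{-s/\sqrt\tau}$ over the integers in $[0,\tau]$. Comparison with the value at zero gives

$$K(\tau-s)\ge s/\sqrt\tau-\log(2n),$$

so $\tau-s\to\infty$ as $\tau\to\infty$. Also, $N(s+k)\le e^{k/\sqrt\tau}N(s)$ for integers $0\le k\le\tau-s$.

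Choose a coordinate $j$ with $\mathbb E|p_j(s)|\ge N(s)/n$, and set $\zeta=\operatorname{sgn}(p_j(s))/N(s)$. Define vector measures $\nu_k$ on $\mathcal W$ by

$$\int\phi\,d\nu_k=\mathbb E\big[(\phi\circ\theta_s)\,\zeta\,\Phi(s+k,s)^Tp(s+k)\big].$$

The martingale property and the preceding bounds give:

1. $\nu_{k+1}$ and $\nu_k$ agree on $\mathcal F_k$.
2. $\|\nu_0(\mathcal W)\|\ge1/n$.
3. $G(t)^T\nu_k$ vanishes on $\mathcal F_t$ for $t<k$.
4. $\Phi(0,k)^T\nu_k$ has total variation at most $e^{k/\sqrt\tau}$.

(d) *Infinite horizon.* For fixed $k$, property 4 bounds $\nu_k$ uniformly in $\tau$. Pass to a diagonal weak-* limit as $\tau\to\infty$. Properties 1–3 persist, since they can be tested against continuous functions of the restricted coefficients. Property 4 persists with bound one.

Take a probability $\mu$ that dominates all the limit measures. With expectations under $\mu$, define

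$$M(t)=\mathbb E\Big[\frac{d\nu_k}{d\mu}\,\Big|\,\mathcal F_t\Big]\quad(k>t),\qquad p(t)=\Phi(0,t)^TM(t).$$

By property 1, $M$ is a well-defined martingale. Properties 2 and 3 give $\mathbb E\,p(0)\ne0$ and $B(t)^Tp(t)=0$ a.s. Property 4, with $k=\lfloor t\rfloor+1$, gives $\mathbb E\|p(t)\|\le e^K$. Thus (7) holds. ∎
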